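# Solution Mappings of Convex Optimization Problems with Set-Valued Inclusion Constraints: Sharp Regularity for Almost Every Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the solution mapping of a jointly convex optimization problem with $n$ parameters and a set-valued inclusion constraint. No smoothness, strong convexity, semi-algebraicity or second-order condition is assumed. For almost every linear perturbation of the objective, three properties are proved. The solution mapping belongs to the Sobolev class $W^{1,2}_{\rm loc}$. The parameters with a $j$-dimensional solution set have codimension at least $2j$, and every solution set has dimension less than $n/2$. Approximate solution sets shrink at a power rate, locally uniformly in the parameter; for $n=1$ this is a quartic growth condition along the whole solution path. Examples show that all the exponents are optimal. A consequence for exact penalization is derived.

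**Keywords.** Set-valued inclusions; $C$-concave mappings; parametric optimization; solution mapping; Sobolev regularity; generic well-posedness; penalty function.

**2020 Mathematics Subject Classification.** 90C31, 90C25, 49J53, 49K40.

## 1. Introduction

Perturbation analysis asks how the optimal value and the optimal solutions of a problem respond to changes in its data. For convex problems constrained by a set-valued inclusion, a format which contains robust conic optimization, Uderzo [19] treated the optimal value. He introduced the class of *qualified convex problems with set-valued inclusion constraints* (q.c.s.v.i. problems) and proved that their value function is either identically $-\infty$ or convex and locally Lipschitz. He left the solution mapping for later research. That mapping is the subject of this paper.

Consider the problems
$$
(\mathsf P_{p,c})\qquad \min_{x\in\mathbb X}\ \varphi_c(p,x):=\varphi(p,x)-\langle c,x\rangle\qquad\text{sub}\quad F(p,x)\subseteq C .
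$$
Here $p\in\mathbb R^n$ is the parameter, $\mathbb X$ is a separable reflexive Banach space, $C$ is a closed convex cone in a Banach space $\mathbb Y$, and $F:\mathbb R^n\times\mathbb X\rightrightarrows\mathbb Y$. The *cost* $c\in\mathbb X^*$ is chosen once and stays fixed while $p$ varies. Put
$$
\mathsf R(p)=\{x\mid F(p,x)\subseteq C\},\qquad \mathsf{val}(p,c)=\inf_{x\in\mathsf R(p)}\varphi_c(p,x),
$$
$$
S_\varepsilon(p,c)=\{x\in\mathsf R(p)\mid \varphi_c(p,x)\le\mathsf{val}(p,c)+\varepsilon\},\qquad S=S_0 .
$$

For a prescribed cost no regularity theory is possible, since every continuous mapping on a compact convex set is the solution mapping of a jointly convex problem [2]. Such behaviour turns out to be exceptional. Let $\mathbb X=\mathbb R^k$. For Lebesgue almost every $c$, either $\mathsf{val}(\cdot,c)\equiv-\infty$, or solutions exist and the following hold on the interior of $\operatorname{dom}\mathsf R$.

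- **Sensitivity** (Theorem 3.3). The mapping $S(\cdot,c)$ is single-valued almost everywhere and belongs to $W^{1,2}_{\rm loc}$.
- **Uniqueness** (Theorem 3.6). For $1\le j\le n/2$, the set of parameters with $\dim S(p,c)\ge j$ is $\mathcal H^{n-2j}$-null. Moreover, $\dim S(p,c)<n/2$ for *every* $p$.
- **Conditioning** (Theorem 3.7). For $j>n/2$, the $j$-dimensional balls in $S_\varepsilon(p,c)$ have radius $O(\varepsilon^{\frac12-\frac{n}{4j}})$, locally uniformly in $p$.

None of these exponents can be improved. The first two statements are also proved in infinite dimensions, with the Sobolev property measured in a weaker Hilbert norm. Joint convexity is essential: the minimizer of $-(p+c)x$ over $[-1,1]$ jumps at $p=-c$, whatever $c$ is.

The classical stability theory of solutions assumes a growth condition, and its differentiability results need further structure [6]. Generic results remove some of these assumptions. See [8] for a single convex problem, [5, 9] for semi-algebraic problems, and [11] for smooth one-parameter families. Solution paths of semidefinite programs are classified in [4]. For general convex data, a statement about almost every cost in a single problem yields, through Fubini's theorem, information at almost every parameter only. Monotone operator theory gives differentiability almost everywhere [13] and locally bounded variation [1], but these properties allow jumps and Cantor parts.

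The closest earlier work is geometric. Following Ewald, Larman and Rogers [10], Larman and Rogers [12] and Pavlica and Zajíček [18] studied segments and balls on a convex surface that are parallel to a fixed subspace. The qualitative uniqueness statement for $n\le2$, and its failure for $n\ge3$, are closely related to those works and to the Morse–Sard theorem for d.c. functions [17]. No priority is claimed for these special cases. To my knowledge, the Sobolev estimate, the codimension $2j$ and the uniform rates are new.

Section 2 prepares the tools. Section 3 proves the three theorems and shows by examples that they are sharp. Section 4 draws consequences for solution paths and penalty functions.

The closed ball with centre $a$ and radius $\rho$ is written $\mathrm B[a;\rho]$, and $\mathbb B$ is the closed unit ball of $\mathbb X$. Euclidean and $\ell_2$ norms are denoted by $|\cdot|$, Lebesgue measure by $\operatorname{vol}$, and Hausdorff measure by $\mathcal H^d$. An $\mathcal H^0$-null set is empty. The excess of $A$ beyond $C$ is $\operatorname{exc}(A;C)=\sup_{y\in A}\operatorname{dist}(y;C)$.

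The standing assumptions are:

- $(\mathsf a_1)$ $\varphi:\mathbb R^n\times\mathbb X\to\mathbb R$ is convex and continuous.
- $(\mathsf a_2)$ Each $F(p,\cdot)$ is lower semicontinuous, and $F$ is $C$-concave: $F(\tau w+(1-\tau)w')\subseteq\tau F(w)+(1-\tau)F(w')+C$ for all $w,w'$ and $\tau\in[0,1]$.
- $(\mathsf a_3)$ $\mathsf R(p)\neq\varnothing$ for all $p$ in a nonempty open convex set $\Omega\subseteq\mathbb R^n$, where $n\ge1$.

A q.c.s.v.i. family on $\mathbb R^n\times\mathbb X$ satisfies them with $\Omega=\mathbb R^n$ [19, Theorem 2.9]. Assumption $(\mathsf a_2)$ is used only through its immediate consequences that $\mathsf R$ has closed values and convex graph.

## 2. Preliminaries

### 2.1. Localized problems

**Definition 2.1.** A cost $c$ is *coercive* if, for some $p_0\in\Omega$, all sublevel sets of $\varphi_c(p_0,\cdot)$ in $\mathsf R(p_0)$ are bounded.

If one of the sets $\mathsf R(p_0)$ is bounded, every cost is coercive. When $\mathbb X=\mathbb R^k$, nothing is lost by considering coercive costs only. Indeed, the convex set $\{c\mid\mathsf{val}(p_0,c)>-\infty\}$ has null boundary, and its interior points are coercive. For $c$ outside this set, convexity in $p$ gives $\mathsf{val}(\cdot,c)\equiv-\infty$ on $\Omega$.

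Let $T\subset\Omega$ be a polytope. Choose a feasible point at each vertex and form convex combinations. This gives a number $r_T>0$ such that
$$
\forall p\in T\quad\exists y_p\in\mathsf R(p):\qquad\|y_p\|\le r_T,\quad\varphi(p,y_p)\le r_T. \tag{2.1}
$$
A *localization* is a pair $(T,r)$, where $T$ has rational vertices and nonempty interior $U$, and $r\ge r_T$ is an integer. There are countably many localizations, and each compact subset of $\Omega$ lies in one of the sets $U$. The *localized problem* is
$$
v(p,c)=\min\{\varphi_c(p,x)\mid x\in\mathsf R(p)\cap r\mathbb B\},\qquad p\in T .
$$
Its minimum is attained by weak compactness.

**Lemma 2.2.**

(i) *The function $v$ is convex in $p$, concave and $r$-Lipschitz in $c$, and continuous on $U\times\mathbb X^*$. The sets $\partial_pv(p,c)$ are nonempty and uniformly bounded when $p$ ranges over a compact subset of $U$ and $c$ over a bounded set.*

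(ii) *If $c$ is coercive, then for all large $r$ one has $\varnothing\ne S(p,c)\subseteq S_1(p,c)\subseteq r\mathbb B$ for every $p\in T$. Thus the original and localized problems have the same value and the same $\varepsilon$-solutions for $0\le\varepsilon\le1$.*

(iii) *If $c$ is coercive, $p_m\to p\in\Omega$ and $x_m\in S(p_m,c)$, then $(x_m)$ is bounded and its weak subsequential limits lie in $S(p,c)$.*

*Proof.* (i) Convexity in $p$ follows from that of $\varphi$ and of the graph of $\mathsf R$. As a function of $c$, $v$ is an infimum of $r$-Lipschitz affine functions. The finite convex functions $v(\cdot,c)$ are continuous on $U$ and satisfy $|v(p,c)-v(p,0)|\le r\|c\|$. The remaining assertions follow.

(ii) Choose $\vartheta\in(0,1)$ so small that the points $p'=(p_0-\vartheta p)/(1-\vartheta)$, $p\in T$, form a polytope in $\Omega$. Take $y_{p'}$ as in (2.1) for that polytope. The set
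$$
L_p=\{x\in\mathsf R(p)\mid\varphi_c(p,x)\le r_T(1+\|c\|)+1\}
$$
contains $y_p$ and $S_1(p,c)$. For $p\in T$ and $x\in L_p$, the points $\vartheta x+(1-\vartheta)y_{p'}$ lie in one fixed sublevel set of $\varphi_c(p_0,\cdot)$ in $\mathsf R(p_0)$. Hence the sets $L_p$ are uniformly bounded, and minimizers exist by weak compactness.

(iii) Choose $T$ and $\delta>0$ with $\mathrm B[p;\delta]\subset U$. Boundedness follows from (ii). We may assume that $p_m\neq p$ and $x_m\rightharpoonup x$. Put $t_m=|p_m-p|/\delta$ and $q_m=p-(p_m-p)/t_m\in T$. The points $(x_m+t_my_{q_m})/(1+t_m)$ belong to $\mathsf R(p)$ and converge weakly to $x$, so $x\in\mathsf R(p)$. Since $\varphi_c$ is weakly lower semicontinuous and $\mathsf{val}(\cdot,c)$ is continuous, $x$ is optimal. ∎

### 2.2. Gaussian costs

Fix a finite or countable family $(e_i^*)$ in $\mathbb X^*$ which separates points and satisfies $\sum_i\|e_i^*\|<\infty$. Let $\gamma$ be the law of $c=\sum_i\xi_ie_i^*$, where the $\xi_i$ are independent standard normal variables. The expression "almost every $c$" and the expectation $\mathbb E$ refer to $\gamma$. Define the injective operator
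$$
J:\mathbb X\to\ell_2,\qquad Jx=(\langle e_i^*,x\rangle)_i .
$$
When $\mathbb X=\mathbb R^k$, the canonical basis is used. Then $J$ is the identity and $\gamma$ has the same null sets as Lebesgue measure.

For a finite index set $I$, write $J_Ix=(\langle e_i^*,x\rangle)_{i\in I}$ and $J_I^*t=\sum_{i\in I}t_ie_i^*$. By Fubini's theorem, a Borel set $A\subseteq\mathbb X^*$ is $\gamma$-null provided that
$$
\operatorname{vol}\{t\in\mathbb R^I\mid\bar c+J_I^*t\in A\}=0\qquad\forall\bar c\in\mathbb X^*. \tag{2.2}
$$

Let $u:\mathbb X^*\to\mathbb R$ be convex and $r$-Lipschitz. Denote its right derivative in the direction $e_i^*$ by $D_iu$, and put $Du=(D_iu)_i$. This is a bounded Borel mapping into $\ell_2$. By (2.2), the left and right derivatives in all these directions agree at almost every $c$. At such a point every subgradient $x\in r\mathbb B$ of $u$ satisfies $Jx=Du(c)$, so the subgradient is unique.

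### 2.3. Level sets of Hölder mappings

Let $\mathcal H^d_\infty(A)$ be the infimum of $\sum_m(\operatorname{diam}A_m)^d$ over countable covers of $A$. When $d=0$, each nonempty set contributes $1$. This set function has the same null sets as $\mathcal H^d$, and it can be computed with open covers.

The next proof adapts a density argument familiar from sharp forms of Sard's theorem [3, 16].

**Lemma 2.3.** *Let $Z\subset\mathbb R^n$ be bounded, and let $g:Z\to\mathbb R^j$ satisfy $|g(z)-g(z')|\le L|z-z'|^2$. Put $d=\max\{n-2j,0\}$. Then $\mathcal H^d(g^{-1}(t))=0$ for almost every $t\in\mathbb R^j$.*

*Proof.* After extending $g$ by continuity, we may assume that $Z$ is compact. Fix an integer $N\ge2$. Consider the closed cubes of a grid of side $\delta\le1$ which meet $Z$. There are $O(\delta^{-n})$ of them. Call such a cube *full* if all its $N^n$ subcubes of side $\delta/N$ meet $Z$.

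A cube which is not full has a subcube contained in $\{z\mid 0<\operatorname{dist}(z;Z)\le\sqrt n\,\delta\}$. The volume of this set tends to zero with $\delta$. Hence, for fixed $N$, only $o(\delta^{-n})$ cubes are not full.

For every cube $Q$ one has $\operatorname{diam}g(Z\cap Q)\le nL\delta^2$. If $Q$ is full, any two points of $Z\cap Q$ are joined by a chain in $Z$ with at most $N$ steps, each of length at most $2\sqrt n\,\delta/N$. In that case $\operatorname{diam}g(Z\cap Q)\le4nL\delta^2/N$. Now
$$
\mathcal H^d_\infty(g^{-1}(t))\le h_{N,\delta}(t):=\sum_Q(\sqrt n\,\delta)^d\,\mathbf 1_{g(Z\cap Q)}(t).
$$
Since $d+2j\ge n$, the preceding bounds give $\limsup_{\delta\to0}\int h_{N,\delta}\le KN^{-j}$, with $K$ independent of $N$. One can therefore choose a sequence of these functions with summable integrals. Such a sequence tends to zero almost everywhere. ∎

The examples use a converse construction, in the spirit of Whitney [20].

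**Lemma 2.4.** *Let $\beta>0$ and $0\le d<n-\beta j$. There exist a compact set $Z\subseteq[0,1]^n$, a constant $L$ and a surjection $g:Z\to[0,1]^j$ such that $|g(z)-g(z')|\le L|z-z'|^\beta$ and every fibre of $g$ has Hausdorff dimension greater than $d$.*

*Proof.* For an integer $b$, put $q=\lceil(2b)^\beta\rceil$ and $N=\lfloor b^n/q^j\rfloor$. Since $\log N/\log(2b)\to n-\beta j$, we may fix $b$ so that this ratio exceeds $d$.

Let $\mathcal D=\{0,2,\dots,2b-2\}^n$. Choose $\Lambda:\mathcal D\to\{0,\dots,q-1\}^j$ taking each value at least $N$ times. Define $Z$ and $g$ by
$$
z=\sum_{m\ge1}u_m(2b)^{-m},\qquad g(z)=\sum_{m\ge1}\Lambda(u_m)q^{-m},\qquad u_m\in\mathcal D .
$$
If the digits of $z$ and $z'$ first differ at place $m$, then $|z-z'|\ge(2b)^{-m}$ and $|g(z)-g(z')|\le\sqrt j\,q^{1-m}$. This proves the Hölder estimate.

Each fibre contains a set with $N$ choices of digit at every place. The uniform product measure on that set gives mass at most $N^{-m}$ to sets of diameter less than $(2b)^{-m}$. By the mass distribution principle, its dimension is at least $\log N/\log(2b)$. ∎

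## 3. Stability and sensitivity results

### 3.1. Sobolev regularity of solutions

The starting point is a functional which is strongly convex in the gradient and yet order reversing on convex functions. The integration by parts in the proof is a Gaussian, one-sided relative of the one used in [7] to compare gradients of convex functions.

**Lemma 3.1.** *For convex $r$-Lipschitz functions on $\mathbb X^*$, put*
$$
\mathcal E(u)=\mathbb E\big[\,|Du(c)|^2-2r\|c\|\,u(c)\,\big].
$$
*If $u\ge\tilde u$, then $\mathcal E(u)\le\mathcal E(\tilde u)$.*

*Proof.* Fix $i$ and freeze all the Gaussian variables except $t=\xi_i$. As functions of $t$, $w=u-\tilde u$ is nonnegative and Lipschitz, while $m=D_iu+D_i\tilde u$ is bounded and nondecreasing. If $\nu$ is the standard normal density, Stieltjes integration by parts gives
$$
\int(w'-tw)\,m\,\nu\,dt=\int(w\nu)'m\,dt=-\int w\nu\,dm\le0 .
$$
Integrating over the other variables, we obtain
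$$
\mathbb E\big[(D_iu)^2-(D_i\tilde u)^2\big]\le\mathbb E\big[(u-\tilde u)\,\xi_i\,(D_iu+D_i\tilde u)\big].
$$
Put $c_N=\sum_{i\le N}\xi_ie_i^*$. Almost surely, $Du=Jx$ and $D\tilde u=J\tilde x$ for some $x,\tilde x\in r\mathbb B$. Hence
$$
\sum_{i\le N}\xi_i(D_iu+D_i\tilde u)=\langle c_N,x+\tilde x\rangle\le2r\|c_N\|.
$$
Sum over $i\le N$ and let $N$ increase. Since $c_N\to c$ in $L^2$ and $u-\tilde u\in L^2(\gamma)$, it follows that
$$
\mathbb E|Du|^2-\mathbb E|D\tilde u|^2\le2r\,\mathbb E[\|c\|(u-\tilde u)].\qquad∎
$$

Fix a localization and put $u_p=-v(p,\cdot)$ and $\sigma(p,c)=Du_p(c)$. Every solution of the localized problem at $(p,c)$ is a subgradient of $u_p$ at $c$. Thus, for each $p$ and almost every $c$, this solution is unique and its image under $J$ is $\sigma(p,c)$.

The next inequality says that a random cost acts, on average, like a strongly convex regularization.

**Proposition 3.2.** *Define*
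$$
\Phi(p)=\mathbb E\big[\,|\sigma(p,c)|^2+2r\|c\|\,v(p,c)\,\big].
$$
*For $p_0,p_1\in U$, $\tau\in[0,1]$ and $p_\tau=(1-\tau)p_0+\tau p_1$, one has*
$$
\Phi(p_\tau)+\tau(1-\tau)\,\mathbb E|\sigma(p_0,c)-\sigma(p_1,c)|^2\le(1-\tau)\Phi(p_0)+\tau\Phi(p_1). \tag{3.1}
$$
*In particular, $\Phi$ is convex and continuous on $U$.*

*Proof.* Note that $\Phi(p)=\mathcal E(u_p)$ is finite. Convexity of $v$ in $p$ gives $u_{p_\tau}\ge\tilde u:=(1-\tau)u_{p_0}+\tau u_{p_1}$. By Lemma 3.1, $\Phi(p_\tau)\le\mathcal E(\tilde u)$. Expanding the square in $\ell_2$ gives
$$
\mathcal E(\tilde u)=(1-\tau)\Phi(p_0)+\tau\Phi(p_1)-\tau(1-\tau)\,\mathbb E|Du_{p_0}-Du_{p_1}|^2 .\qquad∎
$$

**Theorem 3.3 (Sobolev regularity).** *For almost every coercive $c$, the set $S(p,c)$ is a singleton $\{s_c(p)\}$ for almost every $p\in\Omega$, and*
$$
Js_c\in W^{1,2}_{\rm loc}(\Omega;\ell_2).
$$
*Moreover, for every localization, every unit vector $e\in\mathbb R^n$ and every nonnegative $\eta\in C_c^2(U)$,*
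$$
\mathbb E\int_U\eta\,|\partial_e\sigma(p,c)|^2\,dp\le\frac12\int_U\Phi\,\partial_e^2\eta\,dp . \tag{3.2}
$$

*Proof.* Fix a localization. Since $v$ is continuous, $\sigma$ is jointly Borel. The set of pairs $(p,c)$ at which some left and right derivatives of $u_p$ differ is also Borel. By Fubini's theorem, for almost every $c$ the localized solution is unique, with image $\sigma(p,c)$, at almost every $p$.

Put $\Delta_h\sigma=[\sigma(p+he,c)-\sigma(p-he,c)]/(2h)$. Inequality (3.1) with $\tau=1/2$ gives
$$
\mathbb E|\Delta_h\sigma|^2\le\frac{\Phi(p+he)+\Phi(p-he)-2\Phi(p)}{2h^2}.
$$
Multiply by $\eta$, integrate, and transfer the second difference to $\eta$. Fatou's lemma yields
$$
\mathbb E\,\liminf_{m\to\infty}\int\eta\,|\Delta_{1/m}\sigma|^2\,dp\le\frac12\int\Phi\,\partial_e^2\eta\,dp<\infty .
$$
For almost every $c$, a subsequence realizing the lower limit therefore converges weakly in $L^2(\eta\,dp;\ell_2)$. On $\{\eta>0\}$, its limit is the distributional derivative $\partial_e\sigma(\cdot,c)$. Weak lower semicontinuity of the norm gives (3.2).

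Apply this to the coordinate directions and to countably many functions $\eta$ whose positivity sets exhaust $U$. It follows that $\sigma(\cdot,c)\in W^{1,2}_{\rm loc}(U;\ell_2)$ for almost every $c$. There are only countably many localizations, so Lemma 2.2(ii) completes the proof. ∎

**Remark 3.4.** If $\mathbb X=\mathbb R^k$, then $\mathbb E|c|^2=k$, and so
$$
|\Phi(p)|\le(2k+1)r^2+2r\sqrt k\,|v(p,0)|.
$$
Thus (3.2) bounds the expected squared sensitivity in terms of $\eta$, $k$, $r$ and the optimal value alone. It involves neither the number of constraints or scenarios nor the geometry of $C$.

### 3.2. The dimension of solution sets

Fix a localization and an index set $I$ with $j$ elements. Given $a\in\mathbb R^I$, $\rho>0$ and $\varepsilon\ge0$, call $(p,c)\in U\times\mathbb X^*$ an *$(a,\rho,\varepsilon)$-flat* pair if
$$
v(p,c+J_I^*h)\le v(p,c)+\varepsilon-a\cdot h-\rho|h|\qquad\forall h\in\mathbb R^I. \tag{3.3}
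$$
This is a closed condition on all the data. It holds whenever the image under $J_I$ of the localized $\varepsilon$-solution set contains $\mathrm B[a;\rho]$. To see this for $h\ne0$, test the problem on the left with an $\varepsilon$-solution $x$ such that $J_Ix=a+\rho h/|h|$.

The following lemma uses Minty's change of variables [14] in the parameter alone.

**Lemma 3.5.** *Let $c=\bar c+J_I^*t$ and $c'=\bar c+J_I^*t'$. Suppose that $(p,c)$ is $(a,\rho,\varepsilon)$-flat and $(p',c')$ is $(a',\rho',\varepsilon')$-flat. Take $\pi\in\partial_pv(p,c)$ and $\pi'\in\partial_pv(p',c')$, and put $z=p+\pi$, $z'=p'+\pi'$. Then*
$$
(\rho+\rho'-|a-a'|)\,|t-t'|\le\varepsilon+\varepsilon'+\tfrac14|z-z'|^2. \tag{3.4}
$$
*If $t=t'$, then $|p-p'|\le|z-z'|$.*

*Proof.* Put $h=t'-t$. The subgradient inequalities and (3.3) give
$$
\begin{aligned}
v(p',c')+\pi'\cdot(p-p')&\le v(p,c')\le v(p,c)+\varepsilon-a\cdot h-\rho|h|,\\
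v(p,c)+\pi\cdot(p'-p)&\le v(p',c)\le v(p',c')+\varepsilon'+a'\cdot h-\rho'|h|.
\end{aligned}
$$
Add them and use $(\pi-\pi')\cdot(p-p')\le\frac14|z-z'|^2$ to obtain (3.4). If $t=t'$, monotonicity of the subdifferential gives $(\pi-\pi')\cdot(p-p')\ge0$. The last assertion follows. ∎

**Theorem 3.6 (Codimension $2j$).** *Put $\Sigma_j(c)=\{p\in\Omega\mid\dim S(p,c)\ge j\}$. For almost every $c$ and every integer $j\ge1$,*
$$
\mathcal H^{n-2j}(\Sigma_j(c))=0\quad\text{if }2j<n,\qquad\Sigma_j(c)=\varnothing\quad\text{if }2j\ge n .
$$

*Proof.* Put $d=\max\{n-2j,0\}$. Fix a localization, a closed ball $Q\subset U$ with rational centre and radius, a set $I$ of $j$ indices, a rational vector $a$ and a rational $\rho>0$. Let
$$
\Gamma(c)=\{p\in Q\mid(p,c)\text{ is }(a,\rho,0)\text{-flat}\}.
$$
These countably many sets cover $\Sigma_j(c)$. Indeed, if $p\in\Sigma_j(c)$, then $S(p,c)$ contains a $j$-simplex, whose points also solve the localized problem for large $r$. Since the $e_i^*$ separate points, some $J_I$ is injective on the affine hull of this simplex. The image of the simplex then contains a ball with rational centre and radius.

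It is therefore enough to prove that $A=\{c\mid\mathcal H^d_\infty(\Gamma(c))>0\}$ is null. The mapping $\Gamma$ has closed graph and $Q$ is compact. Hence an open cover of $\Gamma(c)$ also covers $\Gamma(c')$ for $c'$ near $c$. Thus $\mathcal H^d_\infty(\Gamma(\cdot))$ is upper semicontinuous, and $A$ is Borel.

To verify (2.2), fix $\bar c$ and $M>0$, and put
$$
Z=\{p+\pi\mid |t|\le M,\ p\in\Gamma(\bar c+J_I^*t),\ \pi\in\partial_pv(p,\bar c+J_I^*t)\}.
$$
This set is bounded by Lemma 2.2(i). If $z,z'\in Z$ arise from $t,t'$, then (3.4) gives
$$
|t-t'|\le\frac{|z-z'|^2}{8\rho}.
$$
So $t=g(z)$ is a well-defined function on $Z$, and Lemma 2.3 applies to it. By the last assertion of Lemma 3.5, $\Gamma(\bar c+J_I^*t)$ is a $1$-Lipschitz image of $g^{-1}(t)$ when $|t|\le M$. It is therefore $\mathcal H^d$-null for almost every such $t$. Since $M$ is arbitrary, (2.2) holds. ∎

### 3.3. Uniform conditioning

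For $A\subseteq\mathbb R^k$, let $\operatorname{rad}_jA$ be the supremum of the radii of the $j$-dimensional Euclidean balls contained in $A$. If $A$ is convex, $\operatorname{rad}_1A$ is half its diameter.

**Theorem 3.7 (Uniform rates).** *Let $\mathbb X=\mathbb R^k$, let $n/2<j\le k$, and put $\theta=\frac12-\frac n{4j}$. For almost every coercive $c$ and every compact $Q\subset\Omega$, there is $K$ such that*
$$
\operatorname{rad}_jS_\varepsilon(p,c)\le K\varepsilon^\theta\qquad\forall p\in Q,\ \forall\varepsilon\in(0,1].
$$

*Proof.* First fix a localization, a closed ball $Q\subset U$ with rational centre and radius, and a set $I$ of $j$ indices. For $\lambda>0$, let $A_\lambda$ be the set of costs $c$ for which some pair $(p,c)$ is $(a,\rho,\varepsilon)$-flat, with
$$
p\in Q,\qquad0<\varepsilon\le1,\qquad|a|\le r,\qquad\lambda\varepsilon^\theta\le\rho\le r .
$$
These sets are $\sigma$-compact and decrease as $\lambda$ increases. We claim that their intersection is null.

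Fix $\bar c$ and $M$, and put $B_\lambda=\{t\mid|t|\le M,\ \bar c+J_I^*t\in A_\lambda\}$. For each $t\in B_\lambda$, choose corresponding data $p_t,a_t,\rho_t,\varepsilon_t$ and a point $z_t$ as in Lemma 3.5. Define
$$
V_t=\mathrm B[t;3\varepsilon_t/\rho_t]\subset\mathbb R^j,\qquad G_t=\mathrm B[z_t;\sqrt{\varepsilon_t}]\times\mathrm B[a_t;\rho_t/2]\subset\mathbb R^{n+j}.
$$
By Lemma 2.2(i), all the sets $G_t$ lie in a bounded set $G$ which does not depend on $\lambda$.

Suppose that $G_t$ meets $G_{t'}$. Then $|a_t-a_{t'}|\le(\rho_t+\rho_{t'})/2$ and $|z_t-z_{t'}|^2\le2(\varepsilon_t+\varepsilon_{t'})$. By (3.4),
$$
|t-t'|\le3\,\frac{\varepsilon_t+\varepsilon_{t'}}{\rho_t+\rho_{t'}}\le\frac{3\varepsilon_t}{\rho_t}+\frac{3\varepsilon_{t'}}{\rho_{t'}},
$$
so $V_t$ meets $V_{t'}$. Also, for a constant $K_0=K_0(n,j)$,
$$
\frac{\operatorname{vol}V_t}{\operatorname{vol}G_t}=K_0\,\varepsilon_t^{\,j-n/2}\rho_t^{-2j}\le K_0\lambda^{-2j}.
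$$
The radii of the balls $V_t$ are at most $3/\lambda$. Vitali's covering lemma gives a countable disjoint subfamily whose fivefold enlargements cover $B_\lambda$. The corresponding sets $G_t$ are disjoint as well. Hence
$$
\operatorname{vol}B_\lambda\le5^jK_0\,\lambda^{-2j}\operatorname{vol}G .
$$
Letting $\lambda\to\infty$ and using (2.2) proves the claim.

Now let $c$ be coercive and lie outside the countably many null sets just obtained. A given compact subset of $\Omega$ is covered by finitely many rational balls inside one set $U$. Choose $r$ as in Lemma 2.2(ii). Then choose $\lambda$ such that $c\notin A_\lambda$ for each of these balls and each $I$.

Suppose that $S_\varepsilon(p,c)$ contains a $j$-ball of radius $\varrho>0$, parallel to a subspace $E$. By the Cauchy–Binet formula, some $I$ satisfies $|\det(J_I|_E)|\ge\binom kj^{-1/2}$. The singular values of $J_I|_E$ are at most $1$, so each is at least $\binom kj^{-1/2}$. Thus $J_IS_\varepsilon(p,c)$ contains a ball of radius $\binom kj^{-1/2}\varrho$, and this ball lies in $\mathrm B[0;r]$. Since $c\notin A_\lambda$, we conclude that $\varrho\le\binom kj^{1/2}\lambda\varepsilon^\theta$. ∎

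### 3.4. Sharpness

All three examples come from one construction. Let $\psi:\mathbb R^n\to\mathbb R$ be convex and $C^1$, and put
$$
B_\psi(p,p')=\psi(p)-\psi(p')-\nabla\psi(p')\cdot(p-p').
$$
Let $(p_\omega)$ be a bounded family of parameters. Let $f_\omega:\mathbb R^j\to\mathbb R$ be convex functions whose differences from $\frac12|x|^2$ are uniformly bounded. Suppose that
$$
\|f_\omega-f_{\omega'}\|_\infty\le B_\psi(p_\omega,p_{\omega'})\qquad\forall\omega,\omega'. \tag{3.5}
$$
Then the worst-case objective
$$
\varphi(p,x)=\sup_\omega\big[f_\omega(x)+\psi(p_\omega)+\nabla\psi(p_\omega)\cdot(p-p_\omega)\big]
$$
is finite and jointly convex, and (3.5) gives $\varphi(p_\omega,\cdot)=f_\omega+\psi(p_\omega)$. With $F\equiv\{0\}$, the standing assumptions hold for $\Omega=\mathbb R^n$, and every cost is coercive.

For $\rho>0$ and $y\in\mathbb R^j$, define
$$
f_{\rho,y}(x)=\frac12|x|^2+\rho^2\sum_{i=1}^j\Big[\frac18-\frac12\operatorname{dist}\big(x_i/\rho-y_i;\mathbb Z\big)^2\Big].
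$$
This is a sum of piecewise affine interpolants of the functions $x_i^2/2$, so it is convex. For each $\mu\in\rho(\mathbb Z^j+y)$, it is affine with gradient $\mu$ on the cube $\mu+[-\rho/2,\rho/2]^j$. Furthermore,
$$
0\le f_{\rho,y}-\tfrac12|\cdot|^2\le\tfrac j8\rho^2,\qquad\|f_{\rho,y}-f_{\rho,y'}\|_\infty\le\tfrac{\sqrt j}2\rho^2|y-y'|. \tag{3.6}
$$

**Example 3.8 (The Sobolev exponent).** Let $n=j=1$. For $m\ge1$, put
$$
f_m=f_{2^{-m},0},\qquad p_m=\sum_{l\ge m}l^24^{-l},\qquad\pi_m=\sum_{l\ge m}l^{-2}.
$$
Let $\psi'$ be the continuous function which equals $\pi_m$ at $p_m$, is affine on each $[p_{m+1},p_m]$, and is constant on each side of $[0,p_1]$. For $l>m$, both $B_\psi(p_m,p_l)$ and $B_\psi(p_l,p_m)$ are at least
$$
\tfrac12(p_m-p_{m+1})(\pi_m-\pi_{m+1})=\tfrac124^{-m}.
$$
So (3.5) follows from (3.6).

For irrational $c$, the unique solution at $p_m$ is an odd multiple of $2^{-m-1}$. Therefore
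$$
|s_c(p_m)-s_c(p_{m+1})|\ge2^{-m-2},\qquad p_m-p_{m+1}=m^24^{-m}.
$$
For almost every $c$, the mapping $s_c$ is continuous by Theorem 3.6 and Lemma 2.2(iii). Near $0$ it is not Hölder continuous of any order greater than $1/2$. Hence it belongs to no space $W^{1,q}_{\rm loc}$ with $q>2$. Adding inactive parameters gives the same conclusion for every $n$.

**Example 3.9 (The codimension).** Let $0\le d<n-2j$, and take $Z,g$ from Lemma 2.4 with $\beta=2$. For $z\in Z$, put $p_z=z$ and $f_z=f_{1,g(z)}$. By (3.6), condition (3.5) holds with $\psi=K|\cdot|^2$ and $K$ large. Whenever $c-g(z)\in\mathbb Z^j$, the set $S(z,c)$ contains a unit cube. Thus $\Sigma_j(c)$ has Hausdorff dimension greater than $d$ for *every* $c\in\mathbb R^j$.

Take in particular $j=1$, $n\ge3$, an irrational $c$, and $z\in Z$ with $c-g(z)\in\mathbb Z$. By changing one late digit, one can approach $z$ through points of $Z$ where $g>g(z)$, and also through points where $g<g(z)$. The unique solutions at these points tend to $c-\frac12$ and $c+\frac12$, respectively. So $S(\cdot,c)$ has no continuous selection.

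**Example 3.10 (The rates).** Let $2j>n$ and $\theta'>\frac12-\frac n{4j}$. Choose $0<\beta<n/j$ with $(2-\beta)/4<\theta'$, and take $Z,g,L$ from Lemma 2.4 with $d=0$. Put
$$
\delta_m=2^{-m^2},\qquad\rho_m=2^{-m}\delta_m^{1-\beta/2},
$$
and let $Z_m$ be a maximal $\delta_m$-separated subset of $Z$. For $m\ge1$ and $z\in Z_m$, define
$$
p_{m,z}=2^{-m}\big(z+(4,0,\dots,0)\big),\qquad f_{m,z}=f_{\rho_m,g(z)}.
$$
Since $\beta<2$, distinct points $z,z'\in Z_m$ satisfy
$$
\rho_m^2|z-z'|^\beta\le4^{-m}|z-z'|^2=|p_{m,z}-p_{m,z'}|^2.
$$
For $l>m$ one has $|p_{m,z}-p_{l,z'}|\ge2^{-m}\ge\rho_m\ge\rho_l$. Hence (3.6) gives (3.5) with $\psi=K|\cdot|^2$ and $K$ large.

Let $c\in\mathbb R^j$ be arbitrary. Since $g$ is onto, there are $z\in Z_m$ and $\mu\in\rho_m(\mathbb Z^j+g(z))$ with $|c-\mu|\le L\rho_m\delta_m^\beta$. For large $m$ this distance is less than $\rho_m$. The function $f_{m,z}-\langle c,\cdot\rangle$ then attains its minimum on the cube $\mu+[-\rho_m/2,\rho_m/2]^j$. Its oscillation on that cube is at most
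$$
\varepsilon_m=\sqrt j\,L\rho_m^2\delta_m^\beta=\sqrt j\,L\,4^{-m}\delta_m^2 .
$$
Consequently $\operatorname{rad}_jS_{\varepsilon_m}(p_{m,z},c)\ge\rho_m/2$. But $\log\rho_m/\log\varepsilon_m\to(2-\beta)/4<\theta'$. So the estimate of Theorem 3.7 with exponent $\theta'$ fails for *every* cost.

## 4. Solution paths and penalization

In this section $\mathbb X=\mathbb R^k$.

**Corollary 4.1.** *For almost every coercive $c$, the following hold.*

(i) *If $n\ge3$, there is an $\mathcal H^{n-2}$-null set outside which $S(\cdot,c)$ is single-valued and all its selections are continuous.*

(ii) *If $n\le2$, the problem has a unique solution $s_c(p)$ for every $p\in\Omega$, and $s_c$ is continuous.*

(iii) *If $n=1$, then $s_c$ is locally absolutely continuous and $s_c'\in L^2_{\rm loc}$. In particular, the solution path is locally $\frac12$-Hölder and locally of finite length. For each compact $Q\subset\Omega$ there is $\kappa>0$ such that*
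$$
\varphi_c(p,x)-\mathsf{val}(p,c)\ge\min\{1,\kappa|x-s_c(p)|^4\}\qquad\forall p\in Q,\ \forall x\in\mathsf R(p). \tag{4.1}
$$

*Proof.* Assertions (i) and (ii) follow from Theorem 3.6 and Lemma 2.2. The regularity in (iii) follows from (ii) and Theorem 3.3.

To prove (4.1), let $\varepsilon$ be its left side. Only the case $0<\varepsilon\le1$ needs attention. The segment joining $s_c(p)$ to $x$ lies in $S_\varepsilon(p,c)$. Theorem 3.7 with $n=j=1$ therefore gives $|x-s_c(p)|\le2K\varepsilon^{1/4}$. ∎

Thus, in a one-parameter family, any feasible $\varepsilon$-optimal policy is within $O(\varepsilon^{1/4})$ of the solution path, uniformly on compact intervals. By Example 3.10, the power $4$ in (4.1) cannot be lowered.

Infeasible points can be treated through the error bound available for q.c.s.v.i. families. By [19, Theorem 2.9], each such family has a constant $\alpha>1$ for which
$$
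\operatorname{dist}(x;\mathsf R(p))\le\frac{\operatorname{exc}(F(p,x);C)}{\alpha-1}\qquad\forall(p,x). \tag{4.2}
$$
Combining (4.1) and (4.2) with the usual Lipschitz penalization argument (see, for instance, [15]) gives a penalty function which also controls the distance to the solution.

**Corollary 4.2.** *Consider a q.c.s.v.i. family with $n=1$. For almost every coercive $c$, every compact $Q\subset\mathbb R$ and every bounded $W\subset\mathbb R^k$, there are $\lambda,\kappa>0$ such that*
$$
\varphi_c(p,x)+\lambda\operatorname{exc}(F(p,x);C)\ge\mathsf{val}(p,c)+\kappa|x-s_c(p)|^4\qquad\forall(p,x)\in Q\times W .
$$

*Proof.* Let $\bar x$ be the projection of $x$ onto $\mathsf R(p)$, and put $\delta=|x-\bar x|$. The points $x$, $\bar x$ and $s_c(p)$ stay in a fixed ball. On that ball, $\varphi_c(p,\cdot)$ has a Lipschitz constant $\ell$ independent of $p\in Q$. By boundedness and (4.1), there is $K$ such that
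$$
\begin{aligned}
|x-s_c(p)|^4&\le8|\bar x-s_c(p)|^4+8\delta^4\\
&\le K\big[\varphi_c(p,\bar x)-\mathsf{val}(p,c)+\delta\big]\\
&\le K\big[\varphi_c(p,x)-\mathsf{val}(p,c)+(\ell+1)\delta\big].
\end{aligned}
$$
Apply (4.2), and take $\lambda=(\ell+1)/(\alpha-1)$ and $\kappa=1/K$. ∎

One quantitative case remains open. When $n=2j$, Theorem 3.6 excludes $j$-dimensional solution sets, while the exponent in Theorem 3.7 vanishes. In particular, the optimal modulus of continuity for two-parameter families is not determined here.
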